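\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title[The hierarchy of abelian group representability]{The Hierarchy of Abelian Group Representability Does Not Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite group is abelian group representable for $n$ if the entropic vector of any $n$ of its subgroups is also given by $n$ subgroups of an abelian group. Thomas, Markin and Oggier showed that for $n=2$ this property is nilpotency, and asked how it grades the $p$-groups as $n$ grows. For every $n\ge6$ and every prime $p\ge100\log_2n$, we construct a metabelian $p$-group of class $p$ which is representable for $n$ but not for $n+1$. Hence no fixed number of subgroups decides representability, and the number needed can be exponential in $p$. For each fixed odd $p$, we show that a bounded number does suffice within a variety containing these examples. We also separate $3$ from $4$ for every prime and $5$ from $6$ for $p=2$, and observe that $2$ and $3$ cannot be separated. Whether $4$ can be separated from $5$ is left open.
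\end{abstract}

\maketitle

\section{Introduction}

Let $G_1,\ldots,G_n$ be subgroups of a finite group $G$, and let $X$ be a uniformly random element of $G$. The cosets $X_i=XG_i$ are quasi-uniform random variables with joint entropies
\[
H(X_\Ac)=\log[G:G_\Ac],\qquad G_\Ac=\bigcap_{i\in\Ac}G_i,\qquad \emptyset\ne\Ac\subseteq\{1,\ldots,n\}.
\]
These numbers form the \emph{entropic vector} of $(G,G_1,\ldots,G_n)$. Such vectors generate the closed cone of all entropic vectors \cite{CY}, while those of abelian groups generate a smaller cone once $n\ge4$ \cite{Chan}. To identify the groups which yield nothing beyond abelian groups, Thomas, Markin and Oggier introduced the following notion.

\begin{defn}[\cite{TMO}]
An abelian group $A$ with subgroups $A_1,\ldots,A_n$ \emph{represents} $(G,G_1,\ldots,G_n)$ if $[A:A_\Ac]=[G:G_\Ac]$ for all non-empty $\Ac$. The group $G$ is \emph{(abelian group) representable for $n$} if every $n$-tuple of its subgroups is represented in this way.
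\end{defn}

The condition becomes stronger as $n$ grows, so one number records when it holds.

\begin{defn}
The \emph{level} $\ell(G)\in\{1,2,\ldots,\infty\}$ is the supremum of those $n$ for which $G$ is representable.
\end{defn}

\begin{thm}[\cite{TMO}]\label{thm:tmo}
A finite group is representable for $n=2$ if and only if it is nilpotent. A nilpotent group is representable for $n$ if its Sylow subgroups are.
\end{thm}

It is also shown in \cite{TMO} that dihedral, quasi-dihedral and dicyclic $2$-groups have infinite level. That paper ends by asking whether all $p$-groups are representable and, if not, what grading representability induces on them.

Paajanen \cite{Paa} proved that $p$-groups of class less than $p$ have infinite level. In the other direction, Kiss and P\'alfy \cite{KP} found a lattice of normal subgroups which embeds in no subgroup lattice of an abelian group, and Khazaei \cite{Kha} gave a group of order $2^{43}$ with sixteen normal subgroups whose entropic vector lies outside the closed abelian cone. His group thus has level at most $15$. Whether a nilpotent group can violate the Ingleton inequality, which involves four subgroups, was left open in \cite{Paa} and by Craven \cite{Cra}.

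These results allow the possibility that representability for one fixed $n$ implies representability for all $n$. New linear rank inequalities are known to appear for every number $n\ge 4$ of variables \cite{Kin,DFZ}, but this does not decide the matter. A group containing a bad tuple has a great many other subgroups, and a few of those may already form a bad tuple. A lower bound on the level has to control all of them.

The contributions of this paper are as follows.
\begin{itemize}
\item Small levels (Section \ref{sec:small}): no group has level $2$, there is a $p$-group of level $3$ for every prime $p$, and there is a group of order $32$ and level $5$.
\item Large levels (Sections \ref{sec:family} and \ref{sec:main}): for every $n\ge6$ and every prime $p\ge100\log_2n$, there is a metabelian $p$-group of class $p$ and level exactly $n$. This is the main result. By \cite{Paa}, the class cannot be lowered.
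\item A fixed prime (Section \ref{sec:fixed}): for each odd $p$, the finite levels are bounded in a variety of $p$-groups containing the groups of the main result. So for groups of this kind the prime has to grow with $n$.
\end{itemize}

Several ideas are borrowed. The obstruction generalizes the Mermin--Peres square \cite{Mer,Per}. It is spread over a graph as in Tseitin's parity constraints \cite{Tse}, so that it disappears when any vertex is removed. Polynomials of degree $p-1$, extended by translations, were used in \cite{DDZ} to obtain Mermin--Peres rectangles modulo odd primes. The use of the Lazard correspondence for representability is due to Paajanen, and the inequality we violate is of the common information type studied in \cite{DFZ}.

\section{Abelian Group Representability for Small $n$}\label{sec:small}

We write $G_{ij}$ for $G_i\cap G_j$, and so on. We use the following observation from \cite{TMO}: if a bijection from $G$ to an abelian group sends $G_1,\ldots,G_n$ to subgroups, then their images represent $(G,G_1,\ldots,G_n)$. Indeed, a bijection preserves intersections and cardinalities.

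We begin by extending Theorem \ref{thm:tmo} by one step, using the standard decomposition of entropic vectors of three variables (see \cite{HRSV}).

\begin{pro}\label{pro:two}
Every nilpotent group is representable for $n=3$. Hence no group has level $2$.
\end{pro}

\begin{proof}
We may assume that $G$ is a $p$-group, and take logarithms to base $p$. The entropic vector is determined by the seven integers $H(X_i|X_j,X_k)$, $I(X_i;X_j|X_k)$ and $c=I(X_i;X_j)-I(X_i;X_j|X_k)$, where $\{i,j,k\}=\{1,2,3\}$. The value of $c$ does not depend on the ordering.

We build three variables from independent uniform elements of $\F_p$. Give variable $i$ its own $H(X_i|X_j,X_k)$ elements. If $c\ge0$, let each pair $i,j$ share $I(X_i;X_j|X_k)$ elements, and let all three share $c$ more. If $c<0$, let each pair share $I(X_i;X_j)$ elements, and hand out $-c$ triples $(u,v,u+v)$, one entry to each variable. The seven numbers are reproduced. The new variables are linear maps on a vector space, and their kernels give the representation.
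\end{proof}

The next example shows that this is as far as Theorem \ref{thm:tmo} extends. For a vector space $E$ over $\F_p$, pairs $(h,f)$ consisting of a vector and a function (or a polynomial) on $E$ form a group under
\begin{equation}\label{eq:product}
(h,f)(h',f')=\bigl(h+h',\ f(\cdot)+f'(\cdot+h)\bigr).
\end{equation}
We put $\Delta_hf=f(\cdot+h)-f$.

\begin{pro}\label{pro:three}
For every prime $p$ there is a $p$-group of level $3$.
\end{pro}

\begin{proof}
Let $B$ be the group \eqref{eq:product} for $E=\F_p^3$ and all functions $E\to\F_p$. Let $\delta$ be the indicator function of $0$, and consider the subgroups
\[
S=\{(h,0)\},\qquad T=\{(0,f):f(0)=0\},\qquad D=\{(h,\Delta_h\delta)\}.
\]
Then $|B|=p|S||T|$, $|D|=p^3$ and $S\cap T=1$. Also $D\cap TS=1$, since $\Delta_h\delta(0)=-1$ for $h\ne0$. (This is the triple product property of \cite{CU}.)

Let $M$ be the permutation module $\F_p[B/D]$, and let $o$ be the basis vector given by the coset $D$. Let $M_S$ and $M_T$ consist of the vectors with coordinate sum zero supported on the orbits $So$ and $To$, respectively. These orbits meet only in $o$, so $M_S\cap M_T=0$. In $G=M\rtimes B$ take
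\[
G_1=B,\quad G_2=\{(o-bo,b):b\in B\},\quad G_3=M_S\rtimes S,\quad G_4=M_T\rtimes T.
\]
We have $G_{12}=D$, $|G_{13}|=|G_{23}|=|S|$, $|G_{14}|=|G_{24}|=|T|$ and $G_{34}=G_{123}=G_{124}=1$. Therefore
\[
\frac{|G_1||G_2||G_{34}||G_{123}||G_{124}|}{|G_{12}||G_{13}||G_{14}||G_{23}||G_{24}|}=\frac1p.
\]
This ratio depends only on the indices, and it is at least $1$ in abelian groups by the Ingleton inequality \cite{Chan}. So $\ell(G)\le3$, and Proposition \ref{pro:two} gives equality.
\end{proof}

The last example of this section is the model for the main construction.

\begin{pro}\label{pro:five}
The central product $G$ of two dihedral groups of order $8$ has level $5$.
\end{pro}

\begin{proof}
Let the two factors be generated by involutions $x_i,y_i$, with $[x_i,y_i]=z$, and put $Z=\langle z\rangle$. Consider the Mermin--Peres square
\[
\begin{matrix}
x_1&x_2&x_1x_2\\
y_2&y_1&y_1y_2\\
x_1y_2&x_2y_1&*
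\end{matrix}
\]
Let $R_i$ and $C_j$ be generated by the first two entries of row $i$ and column $j$. They have order $4$, and two rows, or two columns, intersect trivially. Each $R_i\cap C_j$ has order $2$, except that $R_3\cap C_3=1$, because the two candidates for $*$ differ by $z$.

Suppose that an abelian group represents these six subgroups. After factoring out their common intersection, all orders are the same as in $G$. For $(i,j)\ne(3,3)$, let $a_{ij}$ be the non-zero element common to row $i$ and column $j$. The first two rows and columns each contain three involutions, so they are Klein groups. Hence
\[
a_{13}+a_{23}=a_{11}+a_{12}+a_{21}+a_{22}=a_{31}+a_{32}
\]
is a non-zero element common to the third row and column, a contradiction.

Now take any five subgroups. A subgroup not containing $z$ has exponent at most $2$. Its image in $G/Z=\F_2^4$ is thus totally singular for the hyperbolic quadratic form given by squaring. The maximal totally singular subspaces are the images of the six rows and columns. One of them is not the image of any of our five subgroups. Say it is a row; the other case is the same.

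Choose homomorphisms $R_iZ\to\F_2$ with $z\mapsto1$ for the other two rows. They prescribe the values on a basis of each $C_jZ$, and we extend linearly there. Extend further to any function $\pi:G\to\F_2$ with $\pi(gz)=\pi(g)+1$. The bijection $g\mapsto(gZ,\pi(g))$ sends every subgroup containing $z$ to a subspace of $\F_2^5$. Each remaining member of the tuple lies in one of the five groups on which $\pi$ is a homomorphism, so it too is sent to a subspace.
\end{proof}

\section{A Family of Metabelian $p$-Groups}\label{sec:family}

In this section and the next, fix $n\ge6$ and a prime $p\ge100\log_2n$. Put
\[
m=n-2,\qquad t=\lceil3\log_2n\rceil+2,\qquad r=8t+24.
\]
Then $2r+2\le48\log_2n+98\le p$. We first construct $n$ subspaces of a vector space $E$, and then an extension of $E$ whose subgroups are governed by them.

\subsection{A configuration of subspaces}

Let $E=E_0\oplus E_1$, where each summand is $\F_p^t$. Choose vectors $w_j\in E_{j\bmod2}$, for $1\le j\le m$, with entries in $\{0,1\}$ and such that
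\begin{itemize}
\item $w_j$ begins with $(1,0)$ if $j\equiv1,2\pmod4$, and with $(0,1)$ otherwise;
\item any four or fewer of the $w_j$ in the same summand are linearly independent.
\end{itemize}
They can be chosen one at a time. A subspace of dimension at most $3$ contains at most $8$ vectors with entries in $\{0,1\}$. So each step excludes fewer than $8(n/2)^3\le2^{t-2}$ of the $2^{t-2}$ candidates.

Put $y_j=w_j+w_{j+1}$. Define two-dimensional subspaces $K_1,\ldots,K_m$ as the spans of the rows below. Each row sums to zero.
\[
\begin{array}{l|ccc}
K_1&w_1&w_2&-y_1\\
K_2&w_3-w_1&w_4-w_2&y_1-y_3\\
K_3&y_1&y_3-y_1&-y_3\\
K_j\quad(4\le j<m)&y_{j-1}&w_{j+1}-w_{j-1}&-y_j\\
K_m&y_{m-1}&-w_{m-1}&-w_m
\end{array}
\]
Let $K_{n-1}$ be the summand of $E$ containing $w_{m-1}$, and $K_n$ the one containing $w_m$.

For each entry $x$ of row $i$, either $x$ lies in a summand $K_j$, or $-x$ occurs in exactly one other row $j$. In both cases we call $ij$ an \emph{edge} and put $x_{ij}=x$, $x_{ji}=-x$. This defines a graph on $\{1,\ldots,n\}$. For $k\le m$, the two neighbours given by the first two entries of row $k$ are the \emph{parents} of $k$. Thus $1$ and $2$ have parents $n-1,n$, the vertex $3$ has parents $1,2$, and each $k\ge4$ has as parents $k-1$ and one of $n-1,n$. The parents of $m$ are $m-1$ and $n-1$. The two parents of a vertex are never adjacent.

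\begin{lem}\label{lem:config}
The configuration has the following properties.
\begin{enumerate}
\item For $i\ne j$, the space $K_i\cap K_j$ is $\langle x_{ij}\rangle$ if $ij$ is an edge, and zero otherwise. Any three of the $K_i$ intersect in zero.
\item $\sum_jx_{ij}=0$ for every $i$.
\item Let $(\varepsilon_{ij})$ be vectors of an $\F_p$-space $U$, one for each unordered edge, with sum zero. Then there are linear maps $\varphi_i:K_i\to U$ with $\varphi_i(x_{ij})+\varphi_j(x_{ji})=\varepsilon_{ij}$ on every edge.
\item For each subspace $L\le E$ there is a product $R_L$ of at most $r$ linear forms, none vanishing on $L$, which vanishes on every $K_i$ not containing $L$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Two rows involve at most four of the $w_j$ from each summand, so we may compute as if all the $w_j$ were independent. With respect to $w_1,\ldots,w_4$, the elements of $K_1,K_2,K_3$ are $(a,b,0,0)$, $(-a,-b,a,b)$ and $(a,a,b,b)$. For $4\le j<m$, those of $K_j$ are $aw_{j-1}+(a+b)w_j+bw_{j+1}$. Comparing coefficients gives the pairwise intersections. Triple intersections vanish because no two entries of a row are proportional.

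(2) This is clear for $i\le m$. For $i=n-1,n$ the sum telescopes.

(3) For $k\le m$, the map $\varphi_k$ may take any three values with sum zero on row $k$. So we can realize a vector $u$ on one edge at $k$, together with $-u$ on another edge at $k$ and zero elsewhere. The vertices $1,\ldots,m$ induce a connected subgraph and meet every edge. Hence these families generate all families with sum zero.

(4) Each $K_k$ with $k\le m$ lies in the span of four consecutive $w_j$. In coordinates $\xi_1,\ldots,\xi_t$ on each summand, this span is defined by equations $\xi_s=e\xi_1+e'\xi_2$ with $s\ge3$ and $e,e'\in\{0,1\}$. There are $8(t-2)$ such equations in total. Inside the span, $K_k$ is defined by equations with coefficients $0,\pm1$ in the four remaining coordinates, and there are $40$ of these up to sign. The same $r$ hyperplanes also suffice to define $K_{n-1}$ and $K_n$. Let $R_L$ be the product of the equations of those hyperplanes which do not contain $L$.
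\end{proof}

\subsection{Choice of polynomials}

From now on polynomials on $E$, and their restrictions to subspaces, are formal polynomials. A \emph{form} is a homogeneous polynomial, and $\partial_h$ is the derivative in direction $h$.

\begin{lem}\label{lem:omega}
There are a form $P_m$ of degree $p$ on $K_m$, with
\[
P_m(y_{m-1})=P_m(w_{m-1})=0,\qquad P_m(w_m)\ne0,
\]
and a linear map $h\mapsto\omega_h$ from $E$ to the forms of degree $p-1$ on $E$, such that the following hold. Here $P_i=0$ for $i\ne m$.
\begin{enumerate}
\item[(a)] $\omega_h|_{K_i}=\partial_hP_i$ for all $i$ and all $h\in K_i$.
\item[(b)] Every two-dimensional subspace on which the function $h\mapsto\omega_h(h)$ vanishes lies in some $K_i$.
\item[(c)] If $k\le m$, if $u,v$ is a basis of $K_k$, and if $x_{ij}\notin K_k$, then $\partial_u\omega_v-\partial_v\omega_u$ has non-zero restriction to $\langle u,v,x_{ij}\rangle$.
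\end{enumerate}
\end{lem}

\begin{proof}
Choose linear forms $\sigma,\tau$ on $E$ which restrict to the coordinates on $K_m$ for the basis $y_{m-1},-w_{m-1}$. Then $w_m$ has coordinates $(1,1)$. Let $R=R_{K_m}$, of degree $\rho\le r$, and write $R|_{K_m}=\sum_{i=0}^\rho c_i\sigma^i\tau^{\rho-i}\ne0$. The Cauchy matrix $(1/(i+j+1))_{0\le i,j\le\rho}$ is invertible over $\F_p$, since $2\rho+1<p$. So $\sum_ic_i/(i+j+1)\ne0$ for some $0\le j\le\rho$. Put
\[
P_m=\sum_{i=0}^\rho\frac{c_i}{i+j+1}\,\sigma^{i+j+1}\tau^{p-1-i-j},\qquad Q=R\,\sigma^j\tau^{p-2-\rho-j}.
\]
Then $P_m$ takes the required values, and its partial derivatives on $K_m$ are $\tau Q$ and $-\sigma Q$. As $Q$ vanishes on every other $K_i$, the map $\omega^0_h=Q\cdot(\sigma(h)\tau-\tau(h)\sigma)$ satisfies (a).

Let $\eta$ be a uniformly random linear map from $E$ to the space of forms of degree $p-1$ vanishing on all the $K_i$. Then $\omega=\omega^0+\eta$ still satisfies (a). We bound the probability that an instance of (b) or (c) fails. In each case, failure means that an affine function of $\eta$ vanishes.

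Let $L$ be two-dimensional and contained in no $K_i$. The possible $\eta$ include $\eta_h=\lambda(h)R_LS$ for every linear form $\lambda$ and every form $S$ of degree $p-1-\deg R_L$. So the linear map taking $\eta$ to the binary form $\eta_h(h)$ on $L$ has rank at least $p-r+1$. A non-zero binary form of degree $p$ cannot vanish at all $p+1$ projective points. Hence (b) fails for $L$ with probability at most $p^{-(p-r+1)}$.

Condition (c) does not depend on the basis $u,v$. The space $L=\langle u,v,x_{ij}\rangle$ lies in none of $K_1,\ldots,K_n$. Take linear forms with $\lambda(u)=\mu(v)=1$ and $\lambda(v)=0$. For $\eta_h=\lambda(h)\mu R_LS$, with $S$ of degree $p-2-\deg R_L$, we get
\[
\partial_u\eta_v-\partial_v\eta_u=-\partial_v(\mu R_LS).
\]
If $S|_L\ne0$, then $\mu R_LS|_L$ has degree between $1$ and $p-1$ in the direction $v$, so this derivative is non-zero on $L$. The relevant linear map thus has rank at least $p-r-1$, and the instance fails with probability at most $p^{-(p-r-1)}$.

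There are at most $p^{4t}+3m^2<p^{4t+1}$ instances, and $p-r-1\ge r+1>4t+1$. So some $\eta$ satisfies them all.
\end{proof}

\subsection{The group and its subgroups}

Let $V$ be the space of polynomials of degree at most $p-2$ on $E$, and let $Z=\F_p$ be the constants. With the product \eqref{eq:product}, define
\[
G=\{(h,f):h\in E,\ f\in\omega_h+V\}.
\]
We identify $V$ with $\{(0,f):f\in V\}$, so that $G/V=E$ and $G$ is metabelian. The \emph{image} of a subgroup will mean its image in $E$, and $G[K]$ denotes the preimage of $K\le E$. Direct computation gives
\begin{equation}\label{eq:comm}
[(h,f),(h',f')]=\Delta_hf'-\Delta_{h'}f,\qquad (h,f)^p=\sum_{j\in\F_p}f(\cdot+jh)=-\omega_h(h).
\end{equation}
The last equality holds because $\sum_jj^e$ is $0$ for $0\le e<p-1$ and is $-1$ for $e=p-1$. The commutator lies in $V$, and its part of degree $p-2$ is $\partial_h\omega_{h'}-\partial_{h'}\omega_h$. Each further commutator applies an operator $\Delta_h$ and lowers the degree. Hence $G^p\gamma_p(G)$ lies in the central subgroup $Z$, where $\gamma_j$ denotes the lower central series.

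Call a subspace of $E$ \emph{tame} if it lies in some $K_i$, or equals $\langle h\rangle$ with $\omega_h(h)=0$.

\begin{lem}\label{lem:tame}
The group $G/Z$, and the groups $G[K]$ with $K$ tame, have exponent $p$ and class less than $p$. Every subgroup of $G$ not containing $Z$ has tame image.
\end{lem}

\begin{proof}
We have just seen the claim for $G/Z$. If $K$ is tame, there is a form $P$ of degree $p$ on $K$, possibly zero, with $\omega_h|_K=\partial_hP$ for all $h\in K$. Euler's identity gives $\omega_h(h)=pP(h)=0$, so $G[K]$ has exponent $p$. Since derivatives commute, the commutators in $G[K]$ have degree at most $p-3$ when restricted to $K$. After $p-2$ further commutators we obtain constants which vanish on $K$. Thus $\gamma_p(G[K])=1$.

Let $K$ be the image of a subgroup not containing $Z$. By \eqref{eq:comm}, $\omega_h(h)=0$ on $K$, so we may assume $\dim K\ge2$. By (b), each two-dimensional subspace of $K$ lies in some $K_i$. The same then holds for each three-dimensional $L\le K$. Indeed, a non-zero vector of $L$ lies in $p+1$ two-dimensional subspaces of $L$ but in at most two of the $K_i$, so one $K_i$ contains two of these subspaces. Finally, a fixed two-dimensional subspace of $K$ lies in a unique $K_i$. Adjoining one vector of $K$ to it at a time shows that $K\le K_i$.
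\end{proof}

\section{Abelian Group Representability for Large $n$}\label{sec:main}

We now show that $G$ has level $n$. For subgroups $G_i\le G$ we write $W_i=G_i\cap V$. The order of a subgroup is the order of its image times the order of its intersection with $V$.

\subsection{Failure for $n+1$ subgroups}

For the variables attached to subgroups of any finite group,
\begin{equation}\label{eq:info}
I(X_i;X_j)=\log\frac{|G|}{|G_iG_j|},\qquad I(X_i;X_j|X_k)=\log\frac{|G_k|}{|G_{ik}G_{jk}|}.
\end{equation}
Add an index $n+1$ with parents $m$ and $n$, and denote the parents of $k$ by $k',k''$.

\begin{lem}\label{lem:ineq}
The entropic vector of any $n+1$ subgroups of a finite abelian group satisfies
\begin{equation}\label{eq:ineq}
I(X_{n-1};X_n)\le I(X_{n-1};X_{n+1})+\sum_{k\in\{1,\ldots,m,n+1\}}I(X_{k'};X_{k''}|X_k).
\end{equation}
\end{lem}

\begin{proof}
Put $N=A_{n-1}+A_n$ and $e_k=\log[A_k+N:N]$, so that $e_{n-1}=e_n=0$. By \eqref{eq:info}, $e_k\le e_{k'}+e_{k''}+I(X_{k'};X_{k''}|X_k)$. Each of $1,\ldots,m$ is a parent exactly once. Adding these inequalities therefore shows that $e_{n+1}$ is at most the sum in \eqref{eq:ineq}. Finally,
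\[
\log[A:N]=\log[A:A_{n+1}+N]+e_{n+1}\le I(X_{n-1};X_{n+1})+e_{n+1}.\qedhere
\]
\end{proof}

\begin{pro}\label{pro:upper}
The group $G$ has $n+1$ subgroups which violate \eqref{eq:ineq}.
\end{pro}

\begin{proof}
Define
\[
G_i=\{(h,f)\in G:h\in K_i,\ f|_{K_i}=\Delta_hP_i\}\quad(1\le i\le n),\qquad G_{n+1}=G_nZ.
\]
These are subgroups. For $i\le n$, condition (a) says that $\Delta_hP_i-\omega_h|_{K_i}$ has degree at most $p-2$. So $G_i$ has image $K_i$, and $W_i$ consists of the polynomials in $V$ vanishing on $K_i$.

Polynomials of degree at most $p-2$ on two subspaces have a common extension in $V$ exactly when they agree on the intersection. For $h=x_{ij}$ we have $P_i(sh)=s^pP_i(h)$, so $\Delta_hP_i$ restricts to the constant $P_i(h)$ on $\langle h\rangle$. Hence $G_{ij}$ has image $\langle h\rangle$ if and only if $P_i(h)=P_j(h)$. This holds on every edge except the one joining $m$ and $n$. On that edge the two prescriptions differ by a non-zero constant, so $G_m\cap G_{n+1}$ is not contained in $G_n$. As $[G_{n+1}:G_n]=p$, the term $k=n+1$ in \eqref{eq:ineq} vanishes.

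Let $k\le m$ have parents $i,j$. Then $K_i\cap K_j=0$ and $K_k=\langle x_{ki}\rangle\oplus\langle x_{kj}\rangle$. So $K_i,K_j,K_k$ are coordinate subspaces for a suitable basis of $E$, and $W_i,W_j,W_k$ are spanned by monomials. Every non-constant monomial vanishes on $K_i$ or on $K_j$. Thus $W_k=(W_i\cap W_k)+(W_j\cap W_k)$. The images of $G_{ik}$ and $G_{jk}$ are complementary in $K_k$, whence $|G_{ik}G_{jk}|=|K_k||W_k|=|G_k|$. The whole sum in \eqref{eq:ineq} is therefore zero.

In the same way, $E=K_{n-1}\oplus K_n$ and $W_{n-1}+W_n=\{f\in V:f(0)=0\}$, while $W_{n-1}+W_{n+1}=V$. So $I(X_{n-1};X_n)=\log p$ and $I(X_{n-1};X_{n+1})=0$.
\end{proof}

\subsection{Representability for $n$ subgroups}

We use the Lazard correspondence \cite[Ch.~10]{Khu}. It identifies groups of exponent $p$ and class less than $p$ with Lie algebras over $\F_p$ of class less than $p$, on the same underlying sets. The addition is given by a fixed group word, and agrees with the product on commuting elements. In particular, subgroups are subspaces, homomorphisms are linear, and $-g=g^{-1}$. By Lemma \ref{lem:tame}, this makes $G/Z$ and each tame $G[K]$ a vector space.

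The next lemma joins these vector space structures together, leaving a single defect which can be placed on any edge.

\begin{lem}\label{lem:glue}
Let $(a,b)$ be an ordered edge. There is a bijection from $G$ to a vector space over $\F_p$ which sends every subgroup to a subspace, except possibly those whose image $K$ satisfies
\begin{equation}\label{eq:exception}
x_{ab}\in K\le K_a,\qquad\dim K\ge2.
\end{equation}
\end{lem}

\begin{proof}
Extend the functional $f\mapsto f(0)$ on $V$ to a linear functional $\pi_i$ on each $G[K_i]$. For each edge choose $g_{ij}\in G$ above $x_{ij}$, with $g_{ji}=g_{ij}^{-1}$. Then $\pi_i$ and $\pi_j$ agree on $G[\langle x_{ij}\rangle]$ exactly when $\pi_i(g_{ij})+\pi_j(g_{ji})=0$. We may add to $\pi_i$ any linear functional on $K_i$. By Lemma \ref{lem:config}(3), we can thus arrange agreement on every edge other than $ab$.

Define $\pi$ to be $\pi_i$ on $G[K_i]$ for $i\ne a$, and $\pi_a$ on the rest of $G[K_a]$. What remains of $G$ is the disjoint union of the sets $G[K]\setminus V$, for the one-dimensional $K$ lying in no $K_i$. If $K$ is tame, extend $\pi$ linearly from $V$ to $G[K]$. Otherwise extend it in any way such that $\pi(gz)=\pi(g)+z$ for $z\in Z$. This identity then holds on all of $G$, so
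\[
\psi:G\to G/Z\times\F_p,\qquad\psi(g)=(gZ,\pi(g))
\]
is a bijection.

A subgroup $S\ge Z$ is sent to the subspace $S/Z\times\F_p$. Any other subgroup $S$ has tame image $K$ and is a subspace of $G[K]$. Unless \eqref{eq:exception} holds, $\psi$ is linear on $G[K]$, so $\psi(S)$ is a subspace.
\end{proof}

\begin{pro}\label{pro:lower}
Any $n$ subgroups of $G$ are represented in the elementary abelian group of order $|G|$.
\end{pro}

\begin{proof}
Let $G_1,\ldots,G_n$ be arbitrary subgroups. By Lemma \ref{lem:glue}, we may assume that for every ordered edge one of them satisfies \eqref{eq:exception}. A subspace of dimension at least $2$ lies in at most one $K_a$, and there are only $n$ subgroups. So, after renumbering, $G_i$ has image $K_i'\le K_i$ containing all the $x_{ij}$.

By Lemma \ref{lem:config}(1), an intersection of two or more of the $G_i$ lies in $V$, except that $G_{ij}$ may have image $\langle x_{ij}\rangle$ when $ij$ is an edge. Call the edge \emph{broken} if $G_{ij}\le V$. If $(x_{ij},f_i)\in G_i$ and $(x_{ij},f_j)\in G_j$, then
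\begin{equation}\label{eq:broken}
ij\text{ is broken}\iff f_i-f_j\notin W_i+W_j.
\end{equation}

\smallskip\noindent
\textbf{Claim 1.} \emph{If $ab$ is the only broken edge, then $W_a+W_b\ne\sum_iW_i$.}

Suppose that $W=W_a+W_b$ contains every $W_i$, and put $x=x_{ab}$. By \eqref{eq:comm}, $W_i$ is invariant under $\Delta_h$ for $h\in K_i'$. So $W$ is invariant under $\Delta_x$.

Choose $k\le m$ different from $a$ and $b$, and a basis $u,v$ of $K_k=K_k'$. The commutator of elements of $G_k$ above $u$ and $v$ is a polynomial $f\in W_k$ whose part of degree $p-2$ is $D=\partial_u\omega_v-\partial_v\omega_u$. By (c), there are $\alpha+\beta+\gamma=p-2$ for which the constant
\[
\Delta_x^\gamma\Delta_u^\alpha\Delta_v^\beta f=\partial_x^\gamma\partial_u^\alpha\partial_v^\beta D
\]
is non-zero. It lies in $W$, so $Z\le W$.

Now work in the vector space $G/Z$, and denote images there by a tilde. For each ordered edge choose $g_{ij}\in\tilde G_i$ above $x_{ij}$. On every unbroken edge we can take $g_{ji}=-g_{ij}$. By Lemma \ref{lem:config}(2), $\sum_jg_{ij}$ lies in $\tilde G_i\cap\tilde V=\tilde W_i$. Summing over $i$ gives $g_{ab}+g_{ba}=v_a+v_b$ with $v_a\in\tilde W_a$ and $v_b\in\tilde W_b$. Then $g_{ab}-v_a=v_b-g_{ba}$ is an element of $\tilde G_a\cap\tilde G_b$ above $x$. So in \eqref{eq:broken} we can take $f_a-f_b\in Z\le W$, and $ab$ is not broken. This contradiction proves the claim.

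\smallskip\noindent
\textbf{Claim 2.} \emph{There are $\varepsilon_{ij}\in V$, one for each unordered edge and with sum zero, such that $\varepsilon_{ij}\notin W_i+W_j$ exactly when $ij$ is broken.}

If no edge is broken, take all of them to be zero.

If only $ab$ is broken, Claim 1 gives $v_i\in W_i$ with $\sum_iv_i\notin W_a+W_b$. Assign each $v_i$ to an unbroken edge at $i$, and give each unbroken edge the sum of the vectors assigned to it. Put $\varepsilon_{ab}=-\sum_iv_i$.

If at least two edges are broken, take zero on the unbroken ones. On a broken edge, $W_i+W_j$ is a proper subspace by \eqref{eq:broken}. Choose values outside these subspaces on all but two broken edges. The last two values have a prescribed sum, so the first of them must avoid two cosets of proper subspaces of $V$. This is possible since $p>2$.

\smallskip
To finish, take $\varphi_i:K_i\to V$ as in Lemma \ref{lem:config}(3) for these $\varepsilon_{ij}$, and define subspaces of $A=E\oplus V$ by
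\[
A_i=\{(h,\varphi_i(h)+f):h\in K_i',\ f\in W_i\}.
\]
For every $\Ac$, both $A_\Ac$ and $G_\Ac$ meet $V$ in $\bigcap_{i\in\Ac}W_i$. They also have the same image in $E$. This needs checking only when $\Ac$ is an edge $ij$. There the image of $A_{ij}$ is zero exactly when $\varphi_i(x_{ij})-\varphi_j(x_{ij})=\varepsilon_{ij}\notin W_i+W_j$, that is, when the edge is broken. Hence $|A_\Ac|=|G_\Ac|$ for all $\Ac$, and $|A|=|G|$.
\end{proof}

We have proved the main result.

\begin{thm}\label{thm:main}
Let $n\ge6$ and let $p\ge100\log_2n$ be prime. There is a metabelian $p$-group $G$ of class $p$ and level $n$. Any $n$ of its subgroups are represented in the elementary abelian group of order $|G|$, while some $n+1$ of them have an entropic vector outside the closed convex cone generated by abelian groups.
\end{thm}

\begin{proof}
Combine Lemma \ref{lem:ineq} with Propositions \ref{pro:upper} and \ref{pro:lower}. The class is at most $p$ because $\gamma_p(G)\le Z$, and it is not smaller by \cite{Paa}.
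\end{proof}

Together with Theorem \ref{thm:tmo} and Section \ref{sec:small}, this determines the possible levels, with one exception.

\begin{cor}
No finite group has level $2$. Each of $1,3,5,6,7,\ldots$ and $\infty$ is the level of a finite group, and each of these except $1$ is the level of a group of prime power order.
\end{cor}

\section{Abelian Group Representability for a Fixed Prime}\label{sec:fixed}

For an odd prime $p$, let $\Vc_p$ be the class of finite $p$-groups $G$ in which $G^p\gamma_p(G)$ is central and the Frattini subgroup $\Phi(G)=G^p\gamma_2(G)$ has exponent dividing $p$. These are the finite members of a variety, and they include the groups of Theorem \ref{thm:main}. We show that the finite levels in $\Vc_p$ are bounded. The tool is a theorem of Blatter, Draisma and Rupniewski.

\begin{thm}[{\cite[Theorem 1.6.1 and Remark 1.6.3]{BDR}}]\label{thm:bdr}
Let $Q$ be a functor from pairs of finite-dimensional $\F_p$-spaces to finite-dimensional $\F_p$-spaces, with $\dim Q(U,Y)$ bounded by a polynomial in $\dim U$ and $\dim Y$. For every infinite sequence $q_i\in Q(U_i,Y_i)$, there are $i<j$ and linear maps $U_j\to U_i$, $Y_j\to Y_i$ which take $q_j$ to $q_i$.
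\end{thm}

A \emph{section} of a group is a quotient of a subgroup.

\begin{lem}\label{lem:wqo}
In every infinite sequence of groups in $\Vc_p$, some term is isomorphic to a section of a later term.
\end{lem}

\begin{proof}
For a vector space $U$, let $F(U)$ be the free group of the variety on a basis of $U$. Its subgroup $N(U)=F(U)^p\gamma_p(F(U))$ is central and elementary abelian. The quotient $F(U)/N(U)$ is free among groups of exponent $p$ and class less than $p$, so it corresponds to the free nilpotent Lie algebra of class $p-1$ on $U$. A linear map $U\to U'$ therefore induces, functorially, a homomorphism of these quotients. This lifts to a homomorphism $F(U)\to F(U')$.

Two lifts differ by a homomorphism into $N(U')$, so they agree on $\Phi(F(U))$. Hence $U\mapsto\Phi(F(U))$ is a functor. Its values have exponent dividing $p$. They have class less than $p$, being generated by $\gamma_2(F(U))$ and central elements. By the Lazard correspondence, $T(U)=\Phi(F(U))\oplus U$ is a functor to vector spaces. Its dimension is polynomially bounded, since $F(U)$ has class at most $p$ and exponent at most $p^2$.

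Write the $i$th group as $F(U_i)/R_i$ with $R_i\le\Phi(F(U_i))$, and let $q_i:T(U_i)\to Y_i$ be the quotient map with kernel $R_i\oplus0$. Apply Theorem \ref{thm:bdr} to the functor $(U^*,Y)\mapsto\operatorname{Hom}(T(U),Y)$. We obtain $i<j$ and linear maps $\alpha:U_i\to U_j$, $\beta:Y_j\to Y_i$ with $q_i=\beta\,q_j\,T(\alpha)$.

Since $q_i$ is injective on $U_i$, so is $\alpha$. Let $\theta:F(U_i)\to F(U_j)/R_j$ be induced by a lift of $\alpha$ as above. It is injective on Frattini quotients, so $\ker\theta\le\Phi(F(U_i))$. The equation for $q_i$ now gives $\ker\theta\le R_i$. Thus the $i$th group is a quotient of the image of $\theta$.
\end{proof}

\begin{thm}
For every odd prime $p$ there is an integer $N(p)$ such that a group in $\Vc_p$ which is representable for $N(p)$ is representable for all $n$. If $p>260$, any such integer satisfies $N(p)>2^{p/100}$.
\end{thm}

\begin{proof}
First, if $S/N$ is a section of $G$, then $\ell(G)\le\ell(S/N)+1$. Indeed, let $G$ be representable for $n+1$, and take $n$ subgroups of $S/N$. Represent $S$ and their $n$ preimages by $A_0,A_1,\ldots,A_n\le A$. The indices force $A_i\le A_0$, and $(A_0,A_1,\ldots,A_n)$ represents the given subgroups.

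If the finite levels in $\Vc_p$ were unbounded, there would be a sequence of groups whose levels are finite and increase by at least $2$ at each step. This contradicts Lemma \ref{lem:wqo}, so $N(p)$ exists. For $p>260$, Theorem \ref{thm:main} applies with $n=\lfloor2^{p/100}\rfloor\ge6$ and gives $N(p)\ge n+1$.
\end{proof}

\section{Conclusions}

Nilpotency characterizes abelian group representability for two and for three subgroups, and for no larger number. From $n=5$ on, each additional subgroup imposes a strictly stronger condition on finite groups. From $n=6$ on, this is already visible in metabelian $p$-groups of class $p$, with $p$ of the order of $\log n$.

Three questions remain. We have not decided whether some group has level $4$. The proof that $N(p)$ exists gives no upper bound, and it would be interesting to know whether the exponential lower bound is close to the truth. Finally, we do not know whether the finite levels of all $p$-groups, without the restriction to $\Vc_p$, are bounded for a fixed prime $p$.

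\end{document}
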